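\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}

\title[Counterfactuals with Many Stochastic Trends]{Distributional Counterfactuals with Many Stochastic Trends: Minimax Rates and a Horizon Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately the counterfactual quantiles of one treated unit can be recovered, $h$ periods after an intervention, from $T_0$ pre-intervention periods and $n$ controls with stochastic trends. The quantiles are linear in the controls, and the trends may be endogenous and have arbitrary drifts. We assume stationary, geometrically mixing shocks and standard tail, moment and density conditions. For $h\le T_0$, the minimax truncated absolute error is of order $\sqrt{k_*/T_0}+\sqrt h\,k_*/T_0$, capped at one, where $k_*$ is an effective dimension. For coefficients in an $\ell_1$ ball of radius $R$, $k_*=(RT_0)^{2/3}\log^{1/3}(nT_0)$, with any cointegration rank and no eigenvalue condition. For $s$-sparse coefficients, $k_*=s\log(nT_0)$, under a compatibility condition on the trend increments. The bounds match up to constants when $k_*$ and $T_0/k_*$ exceed a power of $\log(nT_0)$ and $n/k_*$ exceeds a power of $T_0$. The rate is attained by $\ell_1$-penalized quantile regression in levels, tuned to $k_*$ and locally re-centered. For fixed $R$ and polynomially many controls $n\ge T_0$, the short-run rate is therefore $(\log n/T_0)^{1/6}$, and uniformly consistent estimation is possible if and only if $h=o((T_0/\log n)^{2/3})$. This limit concerns only the location of the distribution: differences between quantiles can be estimated at rate $\sqrt{k_*/T_0}$ at every horizon.
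\end{abstract}

\maketitle

\section{Introduction}

Counterfactuals for a single treated unit are usually built from a regression on untreated peers, as in \citet{adh} and \citet{hcw}. \citet{masini} extends this idea from the mean to the whole distribution. He estimates linear conditional quantiles by the $\ell_1$-penalized regression of \citet{bc}, and proves error and coverage bounds that allow more controls than time periods. His theory requires the \emph{levels} of the panel to be mixing, and he leaves stochastic trends open. Many outcomes of interest, such as output, prices and sales, have such trends.

It is not obvious whether trends help or hurt. With a fixed number of controls they help, because cointegrating coefficients are estimated at rate $1/T_0$. With many controls there is an opposite effect. Enough unrelated random walks can reproduce any slowly moving path \citep{phillips}, and each error in the weights creates a new stochastic trend in the estimated counterfactual. The questions are how well one can do in high dimension, and for how long after the intervention.

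We answer both questions with three results. First, we bound the error of penalized quantile regression in levels, followed by a local re-centering. The bound allows endogenous trends, and for coefficients of bounded $\ell_1$ norm it requires no sparsity, no compatibility condition and no knowledge of the cointegration structure. Second, we prove a matching lower bound for all estimators. Together these give the minimax rate and the horizon beyond which the counterfactual cannot be recovered. Third, we show that the shape of the counterfactual distribution can be recovered at all horizons, including those at which its location is lost. The assumptions and the range of dimensions are stated in Sections \ref{S:setup} and \ref{S:results}.

The usual analysis of the LASSO cannot give these rates. It chooses a penalty larger than every coordinate of the average score, and with integrated regressors those coordinates do not tend to zero. Our penalty does tend to zero. We cut the sample into blocks and modify the quantile scores, at the dates closest to the quantile, so that they sum to zero on each block. This removes the levels of the controls from the problem at a bounded expected cost per block. What remains involves only stationary variables.

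Several papers treat counterfactuals with trending data. \citet{mm} study the mean using a weighted LASSO under sparsity. \citet{fmm} use a factor model, \citet{cft} give prediction intervals that cover cointegrated systems, and \citet{cwz} allow a common nonstationary component with restricted deviations from it. Quantile cointegrating regression is due to \citet{xiao}, and \citet{fls} study penalized quantile regression with a growing number of persistent regressors. The closest rate result we know with more regressors than periods is that of \citet{ms} for the least squares LASSO. Up to logarithms, their $\ell_1$ error for $s$-sparse coefficients on unit-root regressors is $s^2/T_0$. Under our assumptions we obtain $s^{3/2}/T_0$, again up to logarithms, and show that it is optimal. We are not aware of earlier minimax results for the problem studied here.

Some of our ingredients have precedents. \citet{gl} and \citet{dhl} show that correlated designs permit a smaller LASSO penalty. Our curvature bound uses the small-ball method, as in \citet{lm}. Local re-centering is an intercept correction in the sense of \citet{ch}, and is related to the time weights of \citet{sdid}.

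Section \ref{S:setup} describes the model and the estimator. Section \ref{S:results} gives the technical assumptions and the theorems, and Section \ref{S:conclusion} concludes. The proofs are in the Supplemental Material.

\section{Set-up, Estimator and Main Assumptions}\label{S:setup}

\subsection{Set-up}

One unit is treated after date $T_0$. Let $Y_t$ be its outcome without treatment, $Y_t^{(1)}$ its outcome with treatment, and $X_t\in\R^n$ the untreated outcomes of $n\ge2$ controls. We write $|\cdot|_q$ for vector norms, $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and
\[
\ell:=\log(nT_0).
\]

\begin{assumption}[Identification]\label{A:id}
The treatment date is independent of the untreated outcomes of all units, and the treatment does not affect the controls.
\end{assumption}

This is the identification condition of \citet{masini}. We condition on $T_0$, and observe $Y_t$ for $t\le T_0$ and $X_t$ at all dates.

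\subsubsection{DGP}
A single constant $\kappa\ge4$ bounds all regularity parameters.

\begin{assumption}[DGP]\label{A:dgp}
For $t\ge1$,
\[
X_t=x_0+\mu t+M_t+W_t,\qquad M_t=V_1+\dots+V_t,\qquad Y_t=Q(U_t|X_t),
\]
where $x_0,\mu\in\R^n$ are arbitrary and $u\mapsto Q(u|x)$ is non-decreasing. Moreover:
\begin{enumerate}[(a)]
\item $\zeta_t:=(U_t,V_t,W_t)$, $t\in\mathbb Z$, is strictly stationary, and $\E V_t=\E W_t=0$;
\item its strong mixing and $\beta$-mixing coefficients satisfy $\alpha_m\le\kappa e^{-m/\kappa}$ and $\beta_m\le n^\kappa e^{-m/\kappa}$;
\item $U_t$ is uniform on $(0,1)$ and independent of $W_t$.
\end{enumerate}
\end{assumption}

Here $M_t$ is the stochastic trend and $W_t$ is the transitory component. Neither is observed. The matrix $\Sigma_V:=\Var(V_t)$ may be singular, so the controls may be stationary, share a few integrated factors, have $n$ separate trends, or combine these cases. The factor $n^\kappa$ in (b) allows for the growth of $\beta$-mixing coefficients with the dimension.

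\subsubsection{Counterfactual quantiles}

\begin{assumption}[Linear Quantile Function]\label{A:q}
Let $\cT\subset[2/\kappa,1-2/\kappa]$ be a compact interval. For all $\tau\in\cT$, all $t\ge1$ and all $x$ in the support of $X_t$, we have $Q(\tau|x)=a(\tau)+x'\theta(\tau)$ and
\[
|u-\tau|/\kappa\le|Q(u|x)-Q(\tau|x)|\le\kappa|u-\tau|\qquad\text{for }|u-\tau|\le1/\kappa .
\]
\end{assumption}

The inequalities are the usual upper and lower bounds on the density near the quantile. Our target is $Q(\tau|X_{T_0+h})$. It is the conditional quantile of $Y_t$ given $X_t$, at $t=T_0+h$, whenever $U_t$ is independent of $X_t$. This holds if $V_t=0$, as in the setting of \citet{masini}, or if the controls are strictly exogenous.

We also allow $U_t$ to depend on past, present and future trend increments, as is customary in cointegration. Then $Q(\tau|X_t)$ is the quantile cointegrating relation, and $\P(Y_t\le Q(\tau|X_t)\mid W_t)=\tau$.

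The model is not restricted to location shifts. For example, suppose $X_{1t}$ and $X_{2t}$ share a trend and differ by at most $1/2$. Then $Y_t=X_{1t}+(1+X_{2t}-X_{1t})\Phi^{-1}(U_t)$, with $\Phi$ the normal distribution function, has a dispersion that moves with their spread.

\subsection{Estimator}

Choose an integer window length $L$, and set
\[
k:=T_0/L,\qquad K:=\lfloor k/2\rfloor,\qquad N:=KL .
\]
The first step is penalized quantile regression on the first $N$ periods, with an unpenalized intercept:
\begin{equation}\label{eq:est}
(\widehat a(\tau),\widehat\theta(\tau))\in\arg\min_{a,\theta}\ \frac1N\sum_{t=1}^N\rho_\tau(Y_t-a-X_t'\theta)+\lambda|\theta|_1,
\end{equation}
where $\rho_\tau(z)=z(\tau-\1\{z<0\})$. Any measurable solution of this linear program may be used.

The second step replaces the intercept. Put $t_1:=N+2L$ and $t_2:=T_0$. Let $\widehat c_i(\tau)$ be the $\lceil\tau L\rceil$-th smallest value of $Y_t-X_t'\widehat\theta(\tau)$ over $t_i-L<t\le t_i$. The estimated counterfactual quantile is
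\begin{equation}\label{eq:Qhat}
\widehat Q_{T_0+h}(\tau):=X_{T_0+h}'\widehat\theta(\tau)+\widehat c_2(\tau)+\frac{h}{t_2-t_1}\big(\widehat c_2(\tau)-\widehat c_1(\tau)\big).
\end{equation}
The last term removes any drift left in the residuals.

For the shape of the distribution we use the differences across $\tau$ of
\begin{equation}\label{eq:Qtilde}
\widetilde Q_t(\tau):=(X_t-\bar X_t+\bar X_{T_0})'\widehat\theta(\tau)+\widehat c_2(\tau),\qquad \bar X_t:=\frac1L\sum_{j=0}^{L-1}X_{t-j}.
\end{equation}

\subsection{Overview of the main results}

All results are expressed through
\[
r_h(k):=\sqrt{\frac{k}{T_0}}+\sqrt h\,\frac{k}{T_0}.
\]
The minimax error is $r_h(k_*)$ for an effective dimension $k_*$. Under the conditions of Corollary \ref{C:minimax}, this gives the following rates.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Coefficients & $k_*$ & Error at horizon $h$ & Horizon limit\\
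\hline
$|\theta(\tau)|_1\le1$ & $T_0^{2/3}\ell^{1/3}$ & $(\ell/T_0)^{1/6}+\sqrt h\,(\ell/T_0)^{1/3}$ & $(T_0/\ell)^{2/3}$\\
$s$-sparse & $s\ell$ & $(s\ell/T_0)^{1/2}+\sqrt h\,s\ell/T_0$ & $(T_0/(s\ell))^2$\\
\hline
\end{tabular}
\end{center}
\medskip

The two terms have a simple interpretation. The error in the weights leaves a stochastic trend with increments of size $1/L$. Over $L$ periods this trend moves by $L^{-1/2}$, which is also the sampling error of a quantile computed from $L$ observations. After the intervention it can no longer be tracked, and it grows to $\sqrt h/L$.

\section{Assumptions and Results}\label{S:results}

\subsection{Technical Assumptions}

\begin{assumption}[Tails and Moments]\label{A:mom}
For all $j\le n$, $p\ge1$, $m\ge1$ and $\delta\in\R^n$:
\begin{enumerate}[(a)]
\item $\|V_{jt}\|_p\le\kappa p$ and $\|W_{jt}\|_p\le\kappa p$;
\item $\|V_t'\delta\|_8\le\kappa\|V_t'\delta\|_2$ and $\|W_t'\delta\|_8\le\kappa\|W_t'\delta\|_2$;
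\item $\|M_m'\delta\|_2^2\ge m\|V_t'\delta\|_2^2/\kappa$.
\end{enumerate}
\end{assumption}

Part (a) asks for sub-exponential coordinates. Part (b) holds, for instance, for Gaussian vectors with any covariance matrix. Part (c) says that the shocks $V_t$ have permanent effects, and it is automatic when they are serially uncorrelated. None of these conditions bounds an eigenvalue away from zero.

\begin{assumption}[Coefficients]\label{A:coef}
One of the following holds.
\begin{enumerate}
\item[(D)] For every $\tau\in\cT$, $|\theta(\tau)|_1\le R$. In this case $k_*:=(RT_0)^{2/3}\ell^{1/3}$.
\item[(S)] For every $\tau\in\cT$, the support $\cS$ of $\theta(\tau)$ has at most $s$ elements, and $|\delta_{\cS}|_1^2\le\kappa s\,\delta'\Sigma_V\delta$ whenever $|\delta_{\cS^c}|_1\le3|\delta_{\cS}|_1$. In this case $k_*:=s\ell$.
\end{enumerate}
\end{assumption}

The dense case (D) includes synthetic control weights, which are non-negative and sum to one. The compatibility condition in the sparse case (S) concerns only the population covariance of the trend increments.

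\subsection{Main Results}

\begin{theorem}[Upper bound]\label{T:upper}
Let Assumptions \ref{A:id}--\ref{A:coef} hold. There are constants $C_0,C_1,C\ge1$, depending only on $\kappa$, such that if
\begin{equation}\label{eq:tuning}
\lambda=C_0\sqrt{\ell/k},\qquad k\ge C_1k_*,\qquad k\wedge L\ge\ell^{10},\qquad T_0\ge C,
\end{equation}
then, for every $1\le h\le T_0$,
\[
\sup_{\tau\in\cT}\E\Big[\big|\widehat Q_{T_0+h}(\tau)-Q(\tau|X_{T_0+h})\big|\wedge1\Big]\le C\,r_h(k).
\]
In case (S) we also have, for each $\tau\in\cT$,
\[
\big|\Sigma_V^{1/2}(\widehat\theta(\tau)-\theta(\tau))\big|_2=O_\P\Big(\frac k{T_0}\Big),\qquad
\big|\widehat\theta(\tau)-\theta(\tau)\big|_1=O_\P\Big(\frac{k^{3/2}}{T_0\sqrt\ell}\Big),
\]
uniformly over the models satisfying the assumptions.
\end{theorem}

Any larger $C_0$ can be used, at the price of larger $C_1$ and $C$. The same tuning serves all horizons. When $k\asymp k_*$, the penalty is of order $(\ell/(RT_0))^{1/3}$ in case (D) and $s^{-1/2}$ in case (S).

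The lower bound already holds in the simplest trending model:
\begin{equation}\label{eq:gauss}
X_t=V_1+\dots+V_t,\qquad Y_t=X_t'\theta+\epsilon_t,\qquad (V_t,\epsilon_t)\ \text{i.i.d. }\mathcal N(0,I_{n+1}).
\end{equation}

\begin{theorem}[Lower bound]\label{T:lower}
Consider \eqref{eq:gauss}, with $\theta$ ranging over the $\ell_1$ ball of radius $R$ or over the $s$-sparse vectors, and let $k_*$ be as in Assumption \ref{A:coef}. Fix $\nu>0$, and suppose that $\ell^2\le k_*\le T_0/2$ and $n\ge k_*T_0^\nu$. There is $c>0$, depending only on $\nu$, such that for $T_0\ge1/c$, all $h\ge1$ and all $\tau\in(0,1)$,
\[
\inf_{\check Q}\sup_\theta\ \P_\theta\Big(\big|\check Q-Q(\tau|X_{T_0+h})\big|\ge c\,r_h(k_*)\Big)\ge\frac1{16}.
\]
The infimum is over all estimators based on $Y_1,\dots,Y_{T_0}$ and the whole path of the controls. The same bound holds for estimating $\theta$, with errors $ck_*/T_0$ in $\ell_2$ and $ck_*^{3/2}/(T_0\sqrt\ell)$ in $\ell_1$. When $R=1$, the bounds remain true with $\theta$ restricted to the unit simplex.
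\end{theorem}

For $\tau=1/2$ the target is $X_{T_0+h}'\theta$. The theorem therefore also limits every method that estimates only the counterfactual mean.

Model \eqref{eq:gauss} satisfies our assumptions once $\kappa$ is large enough, depending only on $\cT$. Taking $L=\lfloor T_0/(C_1k_*)\rfloor$ in Theorem \ref{T:upper} thus gives the following.

\begin{corollary}[Minimax rate]\label{C:minimax}
Fix $\cT$, $\nu>0$ and a large enough $\kappa$. Let $\mathcal P$ be the class of models satisfying Assumptions \ref{A:id}--\ref{A:mom} and either (D) with given $R$ or (S) with given $s$. Suppose that $\ell^{10}\le k_*\le T_0/\ell^{11}$ and $n\ge k_*T_0^\nu$. Then, for large $T_0$ and uniformly in $1\le h\le T_0$ and $\tau\in\cT$,
\[
\inf_{\check Q}\sup_{\mathcal P}\E\Big[\big|\check Q-Q(\tau|X_{T_0+h})\big|\wedge1\Big]\asymp r_h(k_*)\wedge1 .
\]
In this range, uniformly consistent estimation is possible if and only if $h=o((T_0/k_*)^2)$.
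\end{corollary}

For fixed $R$, the conditions hold whenever $n\ge T_0$ and $n$ grows polynomially. In case (S) they require $s\ge\ell^9$. For smaller $s$, Theorem \ref{T:upper} still applies with $k\asymp\ell^{10}$, but we do not claim that the logarithmic factors are then optimal.

With independent observations, the corresponding prediction rates in linear regression are $(\ell/T_0)^{1/4}$ for the unit $\ell_1$ ball and $(s\ell/T_0)^{1/2}$ under sparsity \citep{rwy}. At a fixed horizon, trends therefore cost nothing under (S), whereas under (D) they lower the exponent from $1/4$ to $1/6$. For a post-intervention period as long as the pre-intervention period, consistency under (S) requires $s\ell=o(\sqrt{T_0})$. Over the unit $\ell_1$ ball it is impossible.

Within the horizon limit, the intervals proposed by \citet{masini} remain valid when built from \eqref{eq:Qhat}.

\begin{corollary}[Intervals for the treatment effect]\label{C:ci}
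Under the conditions of Theorem \ref{T:upper}, let $t=T_0+h$ with $1\le h\le T_0$, and let $\tau<\tau'$ belong to $\cT$. Then
\[
\Big|\P\Big(Y_t^{(1)}-Y_t\in\big[Y_t^{(1)}-\widehat Q_t(\tau'),\,Y_t^{(1)}-\widehat Q_t(\tau)\big]\Big)-(\tau'-\tau)\Big|\le C\sqrt{r_h(k)} .
\]
\end{corollary}

The last result shows that the horizon limit does not apply to the shape of the distribution.

\begin{theorem}[Shape at every horizon]\label{T:shape}
Under the conditions of Theorem \ref{T:upper}, for all $t>T_0$ and all $\tau,\tau'\in\cT$,
\[
\E\Big[\big|\widetilde Q_t(\tau')-\widetilde Q_t(\tau)-\{Q(\tau'|X_t)-Q(\tau|X_t)\}\big|\wedge1\Big]\le C\sqrt{k/T_0}.
\]
\end{theorem}

The reason is that quantiles stay a bounded distance apart, so $\theta(\tau')-\theta(\tau)$ must cancel the trends of the controls. Any trend in an estimated quantile difference is therefore estimation error. It can be removed using the controls alone, and these are still observed after the intervention.

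\section{Conclusion}\label{S:conclusion}

Penalized quantile regression can recover a counterfactual distribution from many trending controls. Under our assumptions it attains the minimax rate, provided that the penalty is suitably small and the fit is re-centered near the treatment date. No method can recover the location uniformly beyond a horizon of order $(T_0/k_*)^2$, while differences between quantiles remain estimable.

Our bounds hold at each quantile level with common constants. They do not control the supremum of the error over levels. The tuning also uses $\kappa$ and a bound on $R$ or $s$, and we leave its data-driven choice open.

\newpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\appendix

\section{Proofs}

Except in the proof of Theorem \ref{T:lower}, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line, and $T_0$ is large. Let $\cF_t$ be the sigma-field generated by $(\zeta_i)_{i\le t}$. Fix $\tau\in\cT$, drop it from the notation for the coefficients, and put
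\[
e_t:=Y_t-Q(\tau|X_t),\qquad \psi_t:=\tau-\1\{U_t\le\tau\},
\]
so that $\rho_\tau(e_t)=\psi_te_t$. We measure coefficient errors by the seminorm
\[
\sigma(\delta):=L|\mu'\delta|+\sqrt L\,\|V_1'\delta\|_2+\|W_1'\delta\|_2 .
\]

\subsection{Proof of Theorem \ref{T:upper}}

The proof rests on a lower bound for the empirical loss (Lemma \ref{L:loss}) and a bound on the re-centering error (Lemma \ref{L:center}). Both use the moment inequalities of Lemma \ref{L:mom}. We first deduce the theorem from them.

Let $\widehat\delta:=\widehat\theta-\theta$. Take $\cG$, $\Xi$ and $C_2$ from Lemma \ref{L:loss}, and let $C_0\ge4C_2$. On $\cG$, that lemma and optimality in \eqref{eq:est} give
\begin{equation}\label{eq:basic}
\frac{\sigma(\widehat\delta)}{\sqrt L}+\frac{3\lambda}4|\widehat\delta|_1\le\frac\Xi L+\lambda\big(|\widehat\delta|_1+|\theta|_1-|\theta+\widehat\delta|_1\big).
\end{equation}

In case (D), the last term is at most $2\lambda R$. Since $k\ge k_*$, we have $\lambda RL=C_0(k_*/k)^{3/2}\le C_0$.

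In case (S), the last term is at most $2\lambda|\widehat\delta_\cS|_1$. If $|\widehat\delta_{\cS^c}|_1>3|\widehat\delta_\cS|_1$, this is at most $\lambda|\widehat\delta|_1/2$. Otherwise, compatibility bounds it by $2\lambda\sqrt{\kappa s}\,\sigma(\widehat\delta)/\sqrt L$, which is at most $\sigma(\widehat\delta)/(2\sqrt L)$ when $C_1\ge16\kappa C_0^2$. Either way,
\[
\frac{\sigma(\widehat\delta)}{2\sqrt L}+\frac\lambda4|\widehat\delta|_1\le\frac\Xi L .
\]
This proves the two coefficient bounds. In both cases we have shown that
\begin{equation}\label{eq:sigma}
\E[\sigma(\widehat\delta)\1_\cG]\le CL^{-1/2},\qquad \P(\cG^c)\le C/T_0 .
\end{equation}

Let $\Pi_t:=x_0+\mu t+M_t$ and $\varepsilon_i:=\widehat c_i-a+\Pi_{t_i}'\widehat\delta$. For $t=T_0+h$, put $\omega:=h/(t_2-t_1)$, so that $\omega\le4h/T_0\le4$. The drift cancels in \eqref{eq:Qhat}, leaving
\[
\widehat Q_t(\tau)-Q(\tau|X_t)=\big[W_t+M_t-M_{t_2}-\omega(M_{t_2}-M_{t_1})\big]'\widehat\delta+(1+\omega)\varepsilon_2-\omega\varepsilon_1 .
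\]
If $\widehat\delta$ is replaced by a fixed $\delta$, Lemma \ref{L:mom}(b) and Assumption \ref{A:mom}(b) bound the mean absolute value of the first term by $C\sigma(\delta)(1+\sqrt{h/L})$. Here we used $\omega\sqrt{T_0}\le4\sqrt h$.

With Lemma \ref{L:center}, it follows that the truncated error is bounded by a $[0,1]$-valued function of $\widehat\delta$ and $(\zeta_i)_{i>N+L}$, whose mean at any fixed $\delta$ is at most
\[
C\big(\sigma(\delta)+L^{-1/2}\big)\big(1+\sqrt{h/L}\big).
\]
Since $\widehat\delta$ is $\cF_N$-measurable, treating it as independent of $(\zeta_i)_{i>N+L}$ changes the expectation by at most $\beta_L\le1/T_0$. By \eqref{eq:sigma}, the risk is at most $CL^{-1/2}(1+\sqrt{h/L})=Cr_h(k)$. \qed

\begin{lemma}[\textbf{Moment Inequalities}]\label{L:mom}
Let $p\ge2$ and $m\ge1$.
\begin{enumerate}[(a)]
\item If $\xi_t$ is $\cF_t$-measurable and $\|\E[\xi_t|\cF_{t-j}]-\E\xi_t\|_p\le be^{-cj/p}$ for all $t\le m$ and $j\ge0$, then
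\[
\Big\|\max_{i\le m}\Big|\sum_{t=1}^i(\xi_t-\E\xi_t)\Big|\Big\|_p\le Cp^{3/2}b\sqrt m .
\]
\item If $\xi_t$ is a fixed centered function of $\zeta_t$ and $\Lambda_t:=\xi_1+\dots+\xi_t$, then
\[
\big\|\max_{t\le m}|\Lambda_t|\big\|_p\le Cp^{3/2}\sqrt m\,\|\xi_1\|_{2p}.
\]
\item In the setting of (b), $|\E\psi_t\Lambda_t|\le C\|\xi_1\|_2$ and
\[
\Big\|\sum_{t=1}^m(\psi_t\Lambda_t-\E\psi_t\Lambda_t)\Big\|_p\le Cp^3m\|\xi_1\|_{4p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\xi_t-\E\xi_t=\sum_{j\ge0}d_{t,j}$ with $d_{t,j}:=\E[\xi_t|\cF_{t-j}]-\E[\xi_t|\cF_{t-j-1}]$. For fixed $j$ these are martingale differences with $L_p$ norm at most $2be^{-cj/p}$. Apply Doob's inequality and the bound $\|\sum_td_{t,j}\|_p^2\le(p-1)\sum_t\|d_{t,j}\|_p^2$ of \citet{rio}, and sum over $j$.

(b) By \citet[Lemma 2.1]{mcleish}, any function $\xi$ of $(\zeta_i)_{i\ge t}$ satisfies
\begin{equation}\label{eq:mcl}
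\|\E[\xi|\cF_{t-j}]-\E\xi\|_p\le6\alpha_j^{1/(2p)}\|\xi\|_{2p}.
\end{equation}
Hence (a) applies with $b=C\|\xi_1\|_{2p}$.

(c) The first claim follows from $|\E\psi_t\xi_i|\le\|\xi_1\|_2\|\E[\psi_t|\cF_i]\|_2$ and \eqref{eq:mcl}. For the second, set $\Lambda_t=0$ for $t\le0$, let $i=\lfloor j/2\rfloor$, and split
\[
\psi_t\Lambda_t=\psi_t\Lambda_{t-i}+\psi_t(\Lambda_t-\Lambda_{t-i}).
\]
The conditional expectation of the first term given $\cF_{t-i}$ has $L_p$ norm at most $Ce^{-cj/p}\|\Lambda_{t-i}\|_{2p}$. The same bound then holds for its mean and for its conditional expectation given $\cF_{t-j}$. The second term depends only on dates from $t-i$ onward, so \eqref{eq:mcl} applies to it with gap $j-i$. Thus (a) applies with $b=C\max_{t\le m}\|\Lambda_t\|_{2p}$, and (b) completes the proof.
\end{proof}

\begin{lemma}[\textbf{Lower Bound for the Empirical Loss}]\label{L:loss}
Suppose $k\wedge L\ge\ell^{10}$. There are a constant $C_2$, an event $\cG$ with $\P(\cG^c)\le C/T_0$, and a random variable $\Xi\ge0$ with $\E\Xi\le C$, such that on $\cG$, for all $b\in\R$ and $\delta\in\R^n$,
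\[
\frac1N\sum_{t=1}^N\big[\rho_\tau(e_t-b-X_t'\delta)-\rho_\tau(e_t)\big]\ge\frac{\sigma(\delta)}{\sqrt L}-C_2\sqrt{\frac\ell k}\,|\delta|_1-\frac\Xi L .
\]
\end{lemma}

\begin{proof}
Split $\{1,\dots,N\}$ into $K$ consecutive blocks of length $L$. On a block $B=\{t_0+1,\dots,t_0+L\}$, define
\[
Z_t:=\big((t-t_0)/\sqrt L,\ M_t-M_{t_0}+W_t\big)\in\R^{n+1},\qquad v:=(\sqrt L\,\mu'\delta,\ \delta).
\]
Then $u_t:=b+X_t'\delta$ equals $Z_t'v$ plus a term that is constant on $B$. Write $\sigma=\sigma(\delta)$. Steps 1--4 concern one block.

\medskip\noindent\emph{Step 1: scores that sum to zero.}
Let $S:=\sum_{t\in B}\psi_t=\tau L-\#\{t\in B:U_t\le\tau\}$. We modify the $\psi_t$ to obtain weights $w_t\in[\tau-1,\tau]$.

If $S>0$, visit the dates with $U_t>\tau$ in increasing order of $U_t$, breaking ties by date. Lower each score from $\tau$ to $\tau-1$, the last one possibly only in part, until the total decrease is $S$. If $S<0$, raise the scores at dates with $U_t\le\tau$ in the same way, in decreasing order of $U_t$. The formula for $S$ shows that there are enough dates. Then
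\[
\sum_{t\in B}w_t=0,\qquad\sum_{t\in B}|w_t-\psi_t|=|S| .
\]

Let $\Delta$ be the largest $|U_t-\tau|$ over the modified dates, with $\Delta=0$ if there are none. If $\Delta>x$, then $\#\{t\in B:U_t\le\tau+x\}<\tau L$ or $\#\{t\in B:U_t<\tau-x\}>\tau L$. Each of these events requires a count to deviate from its mean by $xL$. By Lemma \ref{L:mom}(b), for $p\ge2$,
\begin{equation}\label{eq:Delta}
\|S\|_p\le Cp^{3/2}\sqrt L,\qquad\P(\Delta>x)\le2\Big(\frac{Cp^{3/2}}{x\sqrt L}\Big)^p .
\end{equation}
In particular, $\E[|S|\Delta]\le C$ and $\E[|S|(1+L\Delta^2)]\le C\sqrt L$. Taking $p=\ell$ gives $\P(\Delta>1/\kappa)\le T_0^{-2}$.

\medskip\noindent\emph{Step 2: a minorant that does not involve the levels.}
Let $\eta:=A/\sqrt L$, where the constant $A\ge1$ is fixed at the end of Step 4. Until then, $c$ and $C$ do not depend on $A$. For large $T_0$ we have $2\eta\le1/\kappa$. Put
\[
B^+:=\{t\in B:\eta<U_t-\tau\le2\eta\},\qquad B^-:=\{t\in B:\eta<\tau-U_t\le2\eta\}.
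\]
Call the block \emph{regular} if $\Delta\le\eta$ and both $|B^+|$ and $|B^-|$ lie in $[\eta L/2,2\eta L]$. By Lemma \ref{L:mom}(b), $\||B^\pm|-\eta L\|_4\le C\sqrt L$. Together with \eqref{eq:Delta}, this shows that the block is irregular with probability at most $C/A^2$.

For every $z$ we have $\rho_\tau(z)\ge w_tz$, and
\[
\rho_\tau(z)=\tau z+(-z)_+=(\tau-1)z+z_+ .
\]
On a regular block, $w_t=\tau$ on $B^+$, $w_t=\tau-1$ on $B^-$, and $|e_t|\le2\kappa\eta$ on both sets. Therefore, whenever $\Delta\le1/\kappa$,
\[
\sum_{t\in B}\big[\rho_\tau(e_t-u_t)-\rho_\tau(e_t)\big]\ge-\sum_{t\in B}w_tu_t+\1_{\rm reg}\Big[\sum_{t\in B^+}(u_t)_++\sum_{i\in B^-}(-u_i)_+\Big]-\Xi_B,
\]
where $\Xi_B:=\kappa|S|\Delta+8\kappa A^2$.

Let $G_B:=\sum_{t\in B}w_tZ_t$. Since the weights sum to zero, $\sum_{t\in B}w_tu_t=G_B'v$. On a regular block, draw $(t,i)$ uniformly from $B^+\times B^-$ and set $D_B:=Z_t-Z_i$. On an irregular block set $D_B:=0$. Let $\E^*$ denote the average over this auxiliary draw. Since $(u_t)_++(-u_i)_+\ge(u_t-u_i)_+$, we obtain
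\begin{equation}\label{eq:minorant}
\sum_{t\in B}\big[\rho_\tau(e_t-u_t)-\rho_\tau(e_t)\big]\ge F_B(v)-\Xi_B,
\end{equation}
where
\[
F_B(v):=\frac{\eta L}2\,\E^*(D_B'v)_+-G_B'v .
\]
The function $F_B$ is positively homogeneous and depends only on $(\zeta_t)_{t\in B}$.

\medskip\noindent\emph{Step 3: the mean of the linear term.}
We claim that
\begin{equation}\label{eq:bias}
|\E G_B'v|\le C\sqrt L\,\sigma .
\end{equation}
Since $\E\psi_t=0$ and $\E\psi_tW_t=0$, Lemma \ref{L:mom}(c) gives
\[
\Big|\E\sum_{t\in B}\psi_tZ_t'v\Big|\le CL\|V_1'\delta\|_2\le C\sqrt L\,\sigma .
\]
This bound accounts for the endogeneity of the trends.

It remains to treat $\sum_{t\in B}(w_t-\psi_t)Z_t'v$. Its drift and trend parts are bounded by
\[
|S|\Big(L|\mu'\delta|+\max_{t\in B}|(M_t-M_{t_0})'\delta|\Big),
\]
whose mean is at most $C\sqrt L\sigma$. For the transitory part, Cauchy--Schwarz and $|w_t-\psi_t|\le1$ give
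\[
\E\sum_{t\in B}|w_t-\psi_t||W_t'\delta|\le\Big(\E\big[|S|(1+L\Delta^2)\big]\Big)^{1/2}\Big(\sum_{t\in B}\E\frac{(W_t'\delta)^2}{1+L(U_t-\tau)^2}\Big)^{1/2}.
\]
Because $U_t$ is uniform and independent of $W_t$, the last sum is at most $\pi\sqrt L\sigma^2$. With Step 1, this proves \eqref{eq:bias}.

\medskip\noindent\emph{Step 4: the mean of the positive part.}
At least $L^2/10$ ordered pairs $(t,i)$ in $B$ satisfy $|t-i|\ge L/2$ and $(t-i)\mu'\delta\ge0$. We show that, for each of them,
\begin{equation}\label{eq:small}
\P\big(t\in B^+,\ i\in B^-,\ (Z_t-Z_i)'v\ge c\sigma\big)\ge c\eta^2 .
\end{equation}
Suppose $i<t$; the other order is symmetric. Choose an integer $q\le C\ell$ with $\beta_q\le T_0^{-3}$, and put $\sigma_1:=\sqrt L\|V_1'\delta\|_2+\|W_1'\delta\|_2$. Write
\[
(Z_t-Z_i)'v=(t-i)\mu'\delta+H+E,\qquad H:=(M_{t-q}-M_{i+q}+W_t-W_i)'\delta,
\]
where $E$ is a sum of $2q$ terms $V_j'\delta$. The drift term is at least $L|\mu'\delta|/2$.

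The law of $(\zeta_i,\,M_{t-q}-M_{i+q},\,\zeta_t)$ is within $2\beta_q$, in total variation, of the product of its three marginals. Under the product law, $U_i$, $U_t$ and $H$ are independent. Also $H$ is centered, with $\|H\|_2\ge c\sigma_1$ and $\|H\|_4\le C\sigma_1$, by Assumption \ref{A:mom} and Lemma \ref{L:mom}(b). H\"older's inequality gives $\E H_+=\E|H|/2\ge c\sigma_1$. The Paley--Zygmund inequality then gives $\P(H\ge c'\sigma_1)\ge c'$ for some $c'>0$ depending only on $\kappa$.

Under the true law, Assumption \ref{A:mom}(b) gives
\[
\P(|E|>c'\sigma_1/2)\le(Cq/\sqrt L)^8\le CL^{-3}.
\]
Both this probability and $2\beta_q$ are negligible compared with $\eta^2\ge1/L$. This proves \eqref{eq:small}.

The expected number of pairs in $B^+\times B^-$ with $(Z_t-Z_i)'v\ge c\sigma$ is therefore at least $c(\eta L)^2$. By H\"older's inequality, irregular blocks contribute at most
\[
\big\||B^+|\big\|_4\,\big\||B^-|\big\|_4\,\P(\text{irregular})^{1/2}\le C(\eta L)^2/A
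\]
to this expectation. A regular block has at most $4(\eta L)^2$ pairs. For large $A$ it follows that $\E(D_B'v)_+\ge c\sigma$. With \eqref{eq:bias}, we get $\E F_B(v)\ge(cA-C)\sqrt L\sigma$. Fix $A$, depending only on $\kappa$, so that
\begin{equation}\label{eq:mean}
\E F_B(v)\ge2\sqrt L\,\sigma\qquad\text{for every }\delta .
\end{equation}

\medskip\noindent\emph{Step 5: uniform deviations.}
For each coordinate $j$ and each $p\ge2$, Lemma \ref{L:mom} and Assumption \ref{A:mom}(a) give
\begin{equation}\label{eq:coord}
\big\|\max_{t\in B}|Z_{jt}|\big\|_p\le Cp^{5/2}\sqrt L,\qquad\|G_{B,j}-\E G_{B,j}\|_p+\eta L\|D_{B,j}\|_p\le Cp^4L .
\end{equation}
For the first bound, note that $\max_t|W_{jt}|$ is at most twice the largest absolute partial sum of the $W_{jt}$. For $\sum_t\psi_tZ_{jt}$, apply parts (a), (b) and (c) of Lemma \ref{L:mom} to the drift, transitory and trend terms, respectively. The rest of $G_{B,j}$ is at most $|S|\max_t|Z_{jt}|$ in absolute value, and $|D_{B,j}|\le2\max_t|Z_{jt}|$.

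By Berbee's coupling \citep[Proposition 2]{dmr}, the odd-numbered blocks can be replaced by independent blocks with the same law, outside an event of probability at most $K\beta_L\le1/T_0$. For these independent blocks, apply Jensen's inequality to $\E^*$, then symmetrization, and then the contraction principle \citep[Theorem 4.12]{lt} for the map $z\mapsto z_+$. With independent random signs $\varsigma_B$, this gives
\begin{multline*}
\Big\|\sup_{|v|_1\le1}\Big|\sum_{B\text{ odd}}\big(F_B(v)-\E F_B(v)\big)\Big|\Big\|_p\\
\le\Big\|\max_j\Big|\sum_{B\text{ odd}}(G_{B,j}-\E G_{B,j})\Big|\Big\|_p+C\eta L\Big\|\max_j\Big|\sum_{B\text{ odd}}\varsigma_BD_{B,j}\Big|\Big\|_p .
\end{multline*}

Take $p=\ell$, so that $(n+1)^{1/p}$ and $K^{1/p}$ are bounded. Rosenthal's inequality \citep[Theorem 4.1]{pinelis} bounds the $L_p$ norm of a sum of at most $K$ independent copies of a centered variable $\xi$ by $C(\sqrt{pK}\|\xi\|_2+pK^{1/p}\|\xi\|_p)$. By \eqref{eq:coord}, the last display is at most
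\[
CL(\sqrt{\ell K}+\ell^5)\le CL\sqrt{\ell K}.
\]
By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $e^{-\ell}\le1/T_0$. The even-numbered blocks are treated in the same way.

Let $\cG$ be the event that both deviation bounds hold for the original blocks and that $\Delta\le1/\kappa$ on every block. Then $\P(\cG^c)\le C/T_0$. On $\cG$, homogeneity and \eqref{eq:mean} give
\[
\sum_BF_B(v)\ge2K\sqrt L\,\sigma-CL\sqrt{\ell K}\big(\sqrt L|\mu'\delta|+|\delta|_1\big)\ge K\sqrt L\,\sigma-CL\sqrt{\ell K}\,|\delta|_1,
\]
since $L|\mu'\delta|\le\sigma$ and $\ell/K$ is small. Sum \eqref{eq:minorant} over the blocks, divide by $N=KL$, and set $\Xi:=K^{-1}\sum_B\Xi_B$.
\end{proof}

\begin{lemma}[\textbf{Re-centering Error}]\label{L:center}
For $i=1,2$, we have $|\varepsilon_i|\le b_i(\widehat\delta)$, where $b_i(\delta)\in[0,\infty]$ depends only on $\delta$ and $(\zeta_t)_{t_i-L<t\le t_i}$, and for every fixed $\delta$,
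\[
\E[b_i(\delta)\wedge1]\le C\big(\sigma(\delta)+L^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
When $\widehat\delta=\delta$, $\varepsilon_i$ is the $\lceil\tau L\rceil$-th smallest value of $e_t-W_t'\delta-(\Pi_t-\Pi_{t_i})'\delta$ over the window. Dropping the last term changes this order statistic by at most $\max_t|(\Pi_t-\Pi_{t_i})'\delta|$, whose mean is at most $C\sigma(\delta)$.

Define $g(y):=(y\wedge1)/\kappa$ for $y\ge0$ and $g(y):=\kappa^2y$ for $y<0$. By Assumption \ref{A:q}, $U_t\le\tau+g(y)$ implies $e_t\le y$; for $y<-\kappa^{-2}$ the premise cannot hold. The order statistic of $e_t-W_t'\delta$ is therefore at most
\[
x^+:=\inf\big\{x\ge0:\ \#\{t:U_t\le\tau+g(x+W_t'\delta)\}>\tau L\big\}.
\]
The function $g$ is $\kappa^2$-Lipschitz and $U_t$ is independent of $W_t$. Hence, for $2\kappa^3\sigma(\delta)\le x\le1$,
\[
\P\big(U_t\le\tau+g(x+W_t'\delta)\big)\ge\tau+x/\kappa-\kappa^2\sigma(\delta)\ge\tau+x/(2\kappa).
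\]
For such $x$, Chebyshev's inequality and Lemma \ref{L:mom}(b) give $\P(x^+>x)\le C/(Lx^2)$. Integrating yields $\E[x^+\wedge1]\le C(\sigma(\delta)+L^{-1/2})$.

The symmetric argument gives a lower bound $-x^-$ with the same property. Take $b_i(\delta):=x^++x^-+\max_t|(\Pi_t-\Pi_{t_i})'\delta|$.
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

We show that the data up to shortly before $T_0$ leave two well-separated candidates for $\theta$ with nearly the same current level, and that the remaining observations cannot tell them apart. Write $k=k_*$, and set
\[
L:=\lfloor T_0/k\rfloor,\qquad t_0:=T_0-L,\qquad q:=\lfloor k/\ell\rfloor,\qquad m:=\lfloor n/q\rfloor-1,\qquad b:=c_*k/T_0,
\]
where $c_*\le1/8$ will depend only on $\nu$. Since $n\ge kT_0^\nu$ and $k\le T_0$, we have $\ell\le(1+2/\nu)\log(n/k)$. Hence $q\log(m/4)\ge c_\nu k$ for large $T_0$, where $c_\nu>0$ depends only on $\nu$.

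\medskip\noindent\emph{Step 1: the prior.}
Take $q$ disjoint groups of $m$ controls, and select one control uniformly and independently from each group. Give the selected controls weight $b/\sqrt q$ and all others weight zero. Then $|\theta|_2=b$. In the sparse case $q=s$. In the dense case $|\theta|_1=b\sqrt q\le c_*R$. The prior is thus supported on the required set.

When $R=1$, we can put the remaining mass $1-b\sqrt q$ on a fixed control outside the groups. This places $\theta$ in the simplex and adds only a known term to $Y_t$ and to the target, so the argument below is unchanged.

\medskip\noindent\emph{Step 2: the information up to $t_0$.}
Let $\mathbf X$ be the $t_0\times n$ matrix of controls and $\mathbf Y=(Y_1,\dots,Y_{t_0})'$. We have $\E[\mathbf X\Var(\theta)\mathbf X']=\operatorname{tr}(\Var\theta)\,\Gamma\preceq b^2\Gamma$, where $\Gamma_{it}=i\wedge t$. The eigenvalues of $\Gamma$ are
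\[
\frac14\sin^{-2}\Big(\frac{(2j-1)\pi}{4t_0+2}\Big)\le\frac{4T_0^2}{j^2},\qquad 1\le j\le t_0 .
\]
The Gaussian maximum entropy bound and the concavity of $\log\det$ bound the mutual information by
\[
I(\theta;\mathbf Y|\mathbf X)\le\frac12\log\det(I_{t_0}+b^2\Gamma)\le\frac12\int_0^\infty\log\Big(1+\frac{4b^2T_0^2}{x^2}\Big)dx=\pi c_*k .
\]

We also reveal the approximate level $J:=\lfloor X_{t_0}'\theta/(b\sqrt L)\rfloor$. This is the integer part of a centered normal variable with variance at most $T_0$, so its entropy is at most $C\ell$. With $\mathcal D:=(\mathbf X,\mathbf Y,J)$, we obtain $I(\theta;\mathcal D)\le\pi c_*k+C\ell$.

\medskip\noindent\emph{Step 3: two candidates.}
Draw $\theta^\circ$ from the posterior given $\mathcal D$, conditionally independently of everything else. The prior probability of agreeing with a given vector in more than half of the groups is at most $2^qm^{-q/2}=(m/4)^{-q/2}$. By Fano's inequality, $\theta$ and $\theta^\circ$ agree in more than half of the groups with probability at most
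\[
\frac{\pi c_*k+C\ell+\log2}{(q/2)\log(m/4)}\le\frac12,
\]
for small $c_*$ and large $T_0$, because $k\ge\ell^2$. So with probability at least $1/2$,
\begin{equation}\label{eq:far}
b\le|\theta-\theta^\circ|_2\le2b,\qquad|\theta-\theta^\circ|_1\ge b\sqrt q .
\end{equation}

Let $d_t:=X_t'(\theta-\theta^\circ)$. Both vectors give the same $J$, so $|d_{t_0}|\le b\sqrt L$. Given $(\mathcal D,\theta,\theta^\circ)$, the process $(d_t)_{t\ge t_0}$ is a Gaussian random walk with step variance $|\theta-\theta^\circ|_2^2$. On \eqref{eq:far}, the conditional mean of $\sum_{t_0<t\le T_0}d_t^2$ is at most $5L^2b^2\le5c_*^2<0.1$. Also, a normal variable has absolute value below half its standard deviation with probability less than $0.4$, whatever its mean. Hence, with probability at least $1/4$, \eqref{eq:far} holds together with
\begin{equation}\label{eq:pair}
\sum_{t_0<t\le T_0}d_t^2\le1,\qquad|d_{T_0+h}|\ge\frac b2\sqrt{L+h}.
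\end{equation}

\medskip\noindent\emph{Step 4: testing.}
Reveal $\mathcal D$, the whole path of the controls and the unordered pair $\{\theta,\theta^\circ\}$. This information determines whether \eqref{eq:far} and \eqref{eq:pair} hold. Given it, each member of the pair is the true coefficient with probability $1/2$, by exchangeability.

The only remaining data are $Y_t$ for $t_0<t\le T_0$. On \eqref{eq:pair}, their two possible laws are at total variation distance at most $1/2$, by Pinsker's inequality. Every test between them therefore errs with probability at least $1/4$.

An estimator whose error is less than half the distance between the two targets identifies the true one. So, with probability at least $1/16$ under the prior, any estimator has error at least $\frac b4\sqrt{L+h}\ge c\,r_h(k)$. The same argument with \eqref{eq:far} gives the bounds for estimating $\theta$. \qed

\subsection{Proof of Corollary \ref{C:ci}}

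The interval covers the treatment effect exactly when $\widehat Q_t(\tau)\le Y_t\le\widehat Q_t(\tau')$. With the true quantiles, this event has probability $\tau'-\tau$. For $0<x<\kappa^{-2}$, the two events can differ only if $Y_t$ is within $x$ of one of the two true quantiles, or if one of the two estimation errors exceeds $x$. By Assumption \ref{A:q} and Theorem \ref{T:upper}, this has probability at most $4\kappa x+Cr_h(k)/x$. Take $x=\sqrt{r_h(k)}$. If this is not below $\kappa^{-2}$, the claim is trivial. \qed

\subsection{Proof of Theorem \ref{T:shape}}

Let $\gamma:=\theta(\tau')-\theta(\tau)$. Since $\cT$ is an interval, Assumption \ref{A:q} gives $|a(\tau')-a(\tau)+X_t'\gamma|\le\kappa$ for all $t\ge1$. Taking expectations shows that $\mu'\gamma=0$. The variance of $M_t'\gamma$ is then bounded in $t$, so $V_t'\gamma=0$ almost surely by Assumption \ref{A:mom}(c). Thus $X_t'\gamma$ equals a constant plus $W_t'\gamma$, and $|W_t'\gamma|\le2\kappa$. By Lemma \ref{L:mom}(b),
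\begin{equation}\label{eq:gamma}
\E|(\bar X_t-\bar X_{T_0})'\gamma|\le CL^{-1/2}.
\end{equation}

With $\widehat\delta$ and $\varepsilon_2$ defined at level $\tau$, definition \eqref{eq:Qtilde} gives
\[
\widetilde Q_t(\tau)-Q(\tau|X_t)+(\bar X_t-\bar X_{T_0})'\theta(\tau)=(X_t-\bar X_t)'\widehat\delta+(\bar X_{T_0}-\Pi_{T_0})'\widehat\delta+\varepsilon_2 .
\]
The first two terms on the right involve only transitory components and increments over at most $L$ periods, all after date $N+L$. For fixed $\delta$, their mean absolute values are at most $C\sigma(\delta)$, whatever the value of $t>T_0$.

As at the end of the proof of Theorem \ref{T:upper}, Lemma \ref{L:center}, $\beta$-mixing and \eqref{eq:sigma} bound the mean of the truncated absolute value of the right side by $CL^{-1/2}$. Subtract the identities at $\tau$ and $\tau'$ and use \eqref{eq:gamma}. \qed

\end{document}
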